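\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\cC}{\mathcal C}
\newcommand{\Call}{\mathcal C_{\mathrm{all}}}
\newcommand{\Cpoly}{\mathcal C_{\mathrm{poly}}}
\newcommand{\Cloc}{\mathcal C_{\mathrm{loc}}}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\newcommand{\eapp}{\varepsilon_{\mathrm{app}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\sm}{softmax}
\DeclareMathOperator{\supp}{supp}
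\DeclareMathOperator{\logit}{logit}

\title{Linear Probes on Link-Prediction Embeddings Match Supervised Learning: A Guarantee for Sparse Graphs and Bounded Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph encoders are often pretrained by link prediction (LP) with a logistic bilinear decoder and then evaluated with a linear probe. We ask whether this pipeline loses anything against supervised training. We study the stochastic block model at constant degree, with any number of communities and optional node features, where every classifier makes a constant fraction of errors. If the block matrix is nonsingular, we prove that asymptotically nothing is lost. Whenever an encoder has nearly the best LP risk in its family, logistic regression on its frozen embeddings with a bounded number of labels has nearly the best error and cross-entropy of any supervised classifier in that family. The family may consist of all local algorithms, all polynomial-time algorithms, or all algorithms. In the last case the probe is Bayes optimal. There is no approximation residual and no condition on the signal strength. The main step is a completeness theorem for the kernel $\log(p^\top\Theta q)$ on sets of beliefs that are closed under Bayesian updating. The cross-entropy guarantee can fail for every singular block matrix, and the error guarantee can fail for encoders without message passing. For two communities, we show that the best possible dependence of the excess cross-entropy on the LP residual is polylogarithmic.
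\end{abstract}

\section{Introduction}

In link-prediction (LP) pretraining, a graph neural network (GNN) learns node embeddings whose bilinear scores predict hidden edges. The embeddings are then frozen, and a linear classifier is fitted to a few labels. Chen, Wang and He \cite{chen} analyzed this pipeline in the stochastic block model (SBM). They bound the classification error by a multiple of $\eopt+\eapp$ plus a statistical term. Here $\eopt$ is the gap in LP risk between the trained model and the best model in its class, and $\eapp$ is the gap between the latter and an oracle that knows all labels. Their bound is informative when the communities can be recovered almost perfectly. They leave sparse graphs open.

At constant degree the oracle is out of reach. A positive fraction of the nodes is isolated, and every classifier makes a positive fraction of errors. The best achievable fraction may also depend on whether the classifier is local, efficient, or unrestricted. Pretraining should therefore be compared with supervised training under the same resources. The question becomes: \textbf{if an encoder predicts links nearly as well as its family allows, does a linear probe on its embeddings classify nodes nearly as well as the family allows?}

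There is a reason to expect a negative answer. Let $\Theta$ be the block matrix, and let the probability vector $p_i$ describe what can be known about the label of node $i$. The optimal edge logit is then $\log(p_i^\top\Theta p_j)$, up to an offset. The embeddings are only forced to encode linear combinations of these logits, while classification compares the coordinates of $p_i$. The logits can determine $p_i$ and still leave the optimal classes linearly inseparable (Thm.~\ref{thm:fail}(b)).

We show that message passing removes this obstruction. For nonsingular $\Theta$, a linear probe with norm budget $M$ and $m$ labels satisfies, as $n\to\infty$,
\begin{equation}\label{eq:intro}
\text{cross-entropy of the probe}\;\le\;\text{best supervised cross-entropy}+\omega(M)+CM\bigl(\sqrt{\eopt}+m^{-1/2}\bigr),
\end{equation}
where $\omega(M)\to0$ as $M\to\infty$. A corresponding bound holds for the classification error. Neither $C$ nor $\omega$ depends on the encoder family, the embedding dimension, or the norms of the model.

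\paragraph{Contributions.}

\textbf{(1) LP optimality implies optimal linear classification (Thm.~\ref{thm:main}, Cor.~\ref{cor:erm}, Prop.~\ref{prop:families}).} We prove \eqref{eq:intro} for every encoder family that is closed under three operations. The result holds for all nonsingular block matrices, including at phase transitions and in regimes where the optimal accuracy is unknown. It holds within polynomial time, whether or not efficient algorithms reach the Bayes error.

\textbf{(2) A completeness theorem for logit embeddings (Prop.~\ref{prop:complete}).} If a set of beliefs is closed under the Bayesian update for a new edge, then $\log p$ lies in the closed linear span of the edge logits. The set may be discrete or have empty interior, and no genericity is assumed.

\textbf{(3) Limits of the guarantee (Thm.~\ref{thm:fail}).} The cross-entropy guarantee holds for all feature distributions if and only if $\Theta$ is nonsingular. Closure under message passing cannot be dropped. For two communities, we give polylogarithmic upper and lower bounds on the dependence on $\eopt$.

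\paragraph{Scope and limitations.} We let $n\to\infty$ with the embedding dimension and the number of labels fixed. As in \cite{chen}, the guarantee is conditional on the LP risk attained, and we do not analyze gradient descent. Our $\eopt$ is measured against a whole closed family, such as networks of all depths and widths. For three or more communities, $\omega$ comes from a compactness argument and is not explicit. The paper contains no experiments.

\section{Related Work}

\textbf{Community recovery in the sparse SBM.} Belief propagation predicts the optimal accuracy \cite{decelle}. Its optimality was proved for two symmetric communities at large signal strength in \cite{mns}, and efficient weak recovery above the Kesten--Stigum threshold was proved for general models in \cite{abbe}. Optimal local classifiers with node features are studied in \cite{baranwal}. These works analyze specific algorithms. Ding et al.\ \cite{ding} observe that a nontrivial estimate of the edge probabilities yields weak recovery in the symmetric model. That reduction does not address optimal accuracy or linear probes.

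\textbf{Link-prediction objectives.} Besides \cite{chen}, Davison et al.\ \cite{davison} prove consistency of clustering for node2vec embeddings. Kojaku et al.\ \cite{kojaku} derive a detectability limit for node2vec by linearizing the logarithm, in an analysis that requires large degree.

\textbf{Self-supervised pretraining to downstream guarantees.} HaoChen and Ma \cite{haochen} account for the encoder class, assuming nearly disconnected clusters that the class can represent. The closest results are by Tosh, Krishnamurthy and Hsu \cite{toshview,toshtopic}. They show that posterior information is linear in an embedding built from predicted \emph{odds}, under a redundancy or rank condition and with error measured against the Bayes predictor. For the raw embedding of a logistic bilinear model, \cite{toshtopic} appeals to a first-order Taylor approximation. Low-rank approximation of the optimal logit for nearly deterministic posteriors is discussed in \cite{li}. We treat the raw embedding when the posteriors are neither nearly constant nor nearly deterministic.

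\textbf{Techniques.} Step 0 below is the known link between loss minimization and multicalibration \cite{ttv,hebert,blasiok}. Step 2 adapts the cavity method with revealed labels \cite{montanari,coja} to restricted families. Step 3 begins like the classical proof of the M\"untz--Sz\'asz theorem \cite[Ch.~15]{rudin}. Validation on a few deleted edges is used in \cite{hopkins,ding}.

\section{Theoretical Framework}

\subsection{Setting and Definitions}

Let $\Delta$ be the probability simplex in $\R^K$. We write $\av g=n^{-1}\sum_i g_i$ for an average over nodes and $|\cdot|$ for the Euclidean norm. The product $\circ$, quotients, exponentials and logarithms of vectors act coordinatewise.

\textbf{Stochastic block model and masking.} Fix $\pi\in\Delta$ and a symmetric $\Theta\in\R^{K\times K}$, both with positive entries. The labels $c_1,\dots,c_n$ are i.i.d.\ with law $\pi$, and $Y_i=e_{c_i}$. Given the labels, node $i$ has an independent feature $x_i\sim Q_{c_i}$ in a fixed Euclidean space, where $\KL(Q_a\|Q_b)<\infty$ for all $a,b$. Equal $Q_a$ give the model without features.

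Fix $\tau\in(0,1)$ and let $\rho=1/((1-\tau)n)$. Given the labels, each pair is independently an edge with probability $\rho\Theta_{c_ic_j}$, and is independently held out with probability $\tau$. The visible graph $G$ consists of the edges that are not held out, so its edge probabilities are $\Theta_{c_ic_j}/n$. Adjacency $i\sim j$ and degrees refer to $G$. Constants $C,c>0$ depend only on $(\pi,\Theta,Q)$.

We do not assume that risks converge. We fix a free ultrafilter on $\mathbb N$ and write $\Eb X$ for the limit of $\E X_n$ along it. This is the ordinary limit whenever that exists, and no constant depends on the choice.

\textbf{Encoder families.} Let $i_1,i_2,\dots$ be independent uniform nodes, called \emph{anchors}. A \emph{rule} $f$ assigns a vector $f_i\in[-B,B]^d$ to each node. It is a measurable function of $G$, $x$, a random seed, and the first $k$ anchors with their labels. The numbers $B,d,k$ are arbitrary but do not depend on $n$. A rule is \emph{label-free} if it ignores the labels of the anchors. We write $f(G\pm uv)$ for its output after inserting or deleting an edge, with all other inputs unchanged, and set $G+uu=G$. A map is \emph{elementary} if it is built from coordinates, rational constants, sums, products and maxima.

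\begin{assumption}[Closed family]\label{ass:closed}
The family $\cC$ of rules has the following properties, for all $f,g\in\cC$ and elementary $\phi$.
\begin{enumerate}[label=(C\arabic*),nosep]
\item \emph{Nodewise maps.} It contains $i\mapsto\phi(f_i,g_i)$.
\item \emph{Anchors.} It contains $i\mapsto Y_{i_l}$ for each $l$. It contains $i\mapsto f_w(G+uv)$ for each choice of $u,v,w$ among the symbols $i,i_1,i_2,\dots$. It contains every rule obtained from $f$ by replacing the anchor labels with fixed values.
\item \emph{Message passing.} For each $D\in\mathbb N$ it contains
\[
i\mapsto\one\{\deg i\le D\}\sum_{j\sim i}\phi\bigl(f_i(G),f_i(G-ij),f_j(G-ij)\bigr).
\]
\end{enumerate}
\end{assumption}

We use three examples. The family $\Call$ contains all rules. The family $\Cpoly$ contains the rules computable in randomized polynomial time, with rational outputs. It is closed because each operation calls $f$ polynomially many times. In $\Cloc$, the value $f_i$ is a fixed function of the isomorphism type of a bounded-radius neighborhood of $(i,i_1,\dots,i_k)$, with its features and the anchor labels. It is closed because each operation increases the radius by at most one. It contains all message-passing networks with bounded outputs.

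\textbf{Bilinear decoder and LP risks.} A \emph{model} consists of a label-free rule $z\in\cC$, a symmetric matrix $W$ and a bias $b$. Its score matrix $S$ has entries $s_{ij}=b+z_i^\top Wz_j$, and its logit for the pair $ij$ is $s_{ij}+\log\rho$. A \emph{trained model} $\widehat S$ is selected from a fixed finite list of models by an arbitrary procedure, which may use the held-out pairs. One example of a list is an architecture with finite-precision weights. In $\Cpoly$ and $\Call$, training on $G$ can also be part of the rule $z$.

Let $\widehat R_{\mathcal H}$ be the average binary cross-entropy on the held-out pairs, and define
\[
R(S)=\frac1{n^2}\sum_{i,j}\bigl(e^{s_{ij}}-\Theta_{c_ic_j}s_{ij}\bigr).
\]
This is the population LP risk on the sparse scale: any two models satisfy
\begin{equation}\label{eq:heldout}
\rho^{-1}\bigl[\widehat R_{\mathcal H}(S)-\widehat R_{\mathcal H}(S')\bigr]=R(S)-R(S')+o_P(1)
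\end{equation}
(App.~\ref{app:families}). Let $R^\dagger$ be the infimum of $\Eb R$ over trained models in $\cC$. The optimization residual is
\[
\eopt=\Eb R(\widehat S)-R^\dagger .
\]

\textbf{Linear probe.} Let $\ell(u,a)=-\log\sm(u)_a$. Draw $m$ labeled nodes uniformly and independently of everything else. The probe $\hat u$ minimizes the average of $\ell(u(z_i),c_i)$ over these nodes, among the affine maps
\begin{equation}\label{eq:probe}
u(z)=\beta+\frac1n\sum_{j=1}^n w_j\,(b+z_j^\top Wz),\qquad \beta,w_1,\dots,w_n\in[-M,M]^K .
\end{equation}
This is multinomial logistic regression on $z$ with a convex constraint. As in \cite{chen}, the weights act through the score profile of a node. The classifier is $\hat h(z)=\arg\max_a(\hat u_a(z)+\gamma_a/m)$, where the $\gamma_a$ are independent standard Gumbel variables that break ties. They are shared by all nodes, so $\hat h$ is a linear classifier. Put
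\[
\CE(\hat u)=\Eb\av{\ell(\hat u(z),c)},\qquad \Err(\hat h)=\Eb\av{\one\{\hat h(z)\ne c\}}.
\]

\textbf{Supervised benchmarks.} We compare these with
\[
\CE^\dagger=\inf_{f\in\cC,\ f_i\in\R^K}\Eb\av{\ell(f,c)},\qquad
\Err^\dagger=\inf_{f\in\cC,\ f_i\in\Delta}\Eb\av{1-Y\cdot f}.
\]
The competitor $f$ may be nonlinear and may use any fixed number of labels, however much larger than $m$. It may also be tailored to $(\pi,\Theta,Q)$, as after unlimited supervised training on other graphs from the same model.

\subsection{Key Quantities and Proof Strategy}

\textbf{Beliefs.} The true posterior need not belong to $\cC$, so we use a substitute. A $\Delta$-valued rule $p\in\cC$ is \emph{$\eta$-optimal} if $\Eb\av{|Y-p|^2}$ is within $\eta$ of its infimum over such rules. We call $p_i$ the belief at $i$, and $\nu_n=n^{-1}\sum_i\delta_{p_i}$ the belief distribution. The symbol $o_\eta(1)$ denotes a quantity that tends to zero with $\eta$, uniformly over $\eta$-optimal $p$, when the other objects in the statement are fixed.

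\textbf{Geometric quantities.} For $p,q\in\Delta$, define the edge logit and the Bayesian update for a new edge by
\[
\kappa(p,q)=\log(p^\top\Theta q),\qquad p\star q=\frac{p\circ\Theta q}{p^\top\Theta q}.
\]
Let $S^p=(\kappa(p_i,p_j))_{i,j}$. A probability measure $\nu$ on $\Delta$ is \emph{admissible} if $\log p_a\in L^1(\nu)$ for all $a$, and $q\star r\in\supp\nu$ whenever $q,r\in\supp\nu$.

The space $\mathcal P(\Delta)$ of probability measures is compact, so the law of $\nu_n$ has a limit along the ultrafilter. Take $\eta_k$-optimal rules with $\eta_k\to0$, allowing the closed family and the ultrafilter to vary with $k$, and let $\Pi_k$ be these limits. A \emph{limit law} is any weak limit point $\Pi$ of such a sequence.

\paragraph{Four-step proof strategy.} Steps 0 and 1 identify the scores of a well-trained model. Steps 2 and 3 show that these scores linearly encode the log-beliefs. The proofs are in Apps.~\ref{app:0}--\ref{app:3}.

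\begin{lemma}[Step 0: optimality $\to$ calibration]\label{lem:cal}
Let $p$ be $\eta$-optimal and let $f\in\cC$ take values in a compact set.
\begin{enumerate}[label=(\alph*),nosep]
\item If $g_i=\phi(f_i)\in\R^K$ with $\phi$ continuous, then $|\Eb\av{(Y-p)\cdot g}|\le(\eta\,\Eb\av{|g|^2})^{1/2}$.
\item If $\mathcal A$ is a bounded equicontinuous set of such maps, then $\Eb\sup_{\phi\in\mathcal A}|\av{(Y-p)\cdot\phi(f)}|=o_\eta(1)$, at a rate depending only on $\mathcal A$.
\end{enumerate}
\end{lemma}
\noindent\emph{Beliefs stand in for labels.} In averages against quantities that the family can compute, $Y_i$ may be replaced by $p_i$.

\begin{lemma}[Step 1: LP residual $\to$ score error]\label{lem:score}
If $p$ is $\eta$-optimal, then $R^\dagger\le\Eb R(S^p)\le R^\dagger+o_\eta(1)$. Every trained model with $\eopt\le1$ satisfies
\[
\Eb\,\frac1{n^2}\sum_{i,j}|\hat s_{ij}-\kappa(p_i,p_j)|\le C\sqrt{\eopt}+o_\eta(1).
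\]
\end{lemma}
\noindent\emph{No approximation residual appears.} The reference scores $S^p$ can be approached within the family.

\begin{lemma}[Step 2: message passing $\to$ admissibility]\label{lem:adm}
For every limit law $\Pi$, $\Pi$-almost every $\nu$ is admissible. More precisely, $\iint\log(1/p_a)\,d\nu\,d\Pi\le C$ for all $a$, and $\Pi$-almost surely
\begin{equation}\label{eq:dom}
\iint\phi(q\star r)\,d\nu(q)\,d\nu(r)\le CN\Bigl(\int\phi\,d\nu\Bigr)^{1-1/N}
\end{equation}
for all integers $N\ge2$ and all continuous $\phi:\Delta\to[0,1]$.
\end{lemma}
\noindent\emph{Updated beliefs occur in the graph.} A node with one more edge is still a typical node of a sparse graph. So if the beliefs $q$ and $r$ occur with positive frequency, then $q\star r$ does too.

\begin{proposition}[Step 3: admissibility $\to$ linear log-beliefs]\label{prop:complete}
Let $\Theta$ be nonsingular and $\nu$ admissible. For every $a$, the function $p\mapsto\log p_a$ lies in the $L^1(\nu)$-closure of the functions
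\[
p\mapsto\beta+\int\kappa(p,q)\,w(q)\,d\nu(q),\qquad\beta\in\R,\quad w\in C(\Delta).
\]
\end{proposition}
\noindent\emph{The logarithm matters.} Suppose that $\Theta=\Theta_1\otimes\Theta_2$ and that $\nu$ is carried by product vectors $p=p'\otimes p''$, a property preserved by $\star$. Every function above is then a sum of a function of $p'$ and a function of $p''$. The coordinates of $\log p$ have this form, while those of $p$ in general do not.

\subsection{Main Results}

\begin{theorem}[Linear probes on LP embeddings match supervised learning]\label{thm:main}
Let $\Theta$ be nonsingular. There is a nonincreasing function $\omega$, depending only on $(\pi,\Theta,Q)$ and tending to zero at infinity, with the following properties.

\smallskip\noindent\textbf{Part I (Any number of communities).} For every closed family, every trained model with $\eopt\le1$, and all $M,m\ge1$,
\begin{align*}
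\CE(\hat u)-\CE^\dagger&\le\mathcal E:=\omega(M)+CM\bigl(\sqrt{\eopt}+m^{-1/2}\bigr),\\
\Err(\hat h)-\Err^\dagger&\le\sqrt{2\mathcal E}+\frac{\log K}{m}.
\end{align*}

\noindent\textbf{Part II (Two communities).} If $K=2$, then $\omega(M)\le C(\log M)^{-c}$ for $M\ge2$. Hence, if $\eopt+1/m\le\delta\le1/16$, the choice $M=\delta^{-1/4}$ gives $\mathcal E\le C(\log(1/\delta))^{-c}$.
\end{theorem}

For a target accuracy, one chooses $M$ first, and then the LP tolerance and the number of labels. The same three choices work for every closed family and every embedding dimension. Minimizing the observable held-out loss over a large enough list meets the LP tolerance.

\begin{corollary}[Empirical risk minimization]\label{cor:erm}
Let $\Theta$ be nonsingular and $\varepsilon>0$. There are $M,m$ such that every closed family contains a finite list of models with the following property. If $\widehat S$ minimizes $\widehat R_{\mathcal H}$ over any finite list containing it, then $\CE(\hat u)\le\CE^\dagger+\varepsilon$ and $\Err(\hat h)\le\Err^\dagger+\varepsilon$.
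\end{corollary}

\subsection{Architectural Realization and Scope}

\begin{proposition}[The benchmarks in the three families]\label{prop:families}
In every closed family, $\eopt\le\delta$ is attainable with embedding dimension $O(\log^{K-1}(1/\delta))$ as $\delta\to0$. Moreover:
\begin{enumerate}[label=(\alph*),nosep]
\item In $\Call$, $R^\dagger$ is the Bayes LP risk given $(G,x)$. In $\Cpoly$, it is the infimum over all label-free polynomial-time procedures that return a bounded symmetric score matrix, bilinear or not. In both families it is approached by single models, without selection. Also, $\Err^\dagger$ is at most the error, up to a permutation of the labels, of any unsupervised classifier in the family.
\item In $\Cloc$, $R^\dagger$ is approached by message-passing networks without anchors. The numbers $\CE^\dagger$ and $\Err^\dagger$ are the conditional entropy and the Bayes error of the root label, given the limiting Galton--Watson tree and its features.
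\end{enumerate}
\end{proposition}

Thus an embedding that is nearly Bayes optimal for links is nearly Bayes optimal for communities under a linear probe. An efficient embedding that nearly matches all efficient link predictors nearly matches all efficient community-detection algorithms. In the symmetric SBM, its probe therefore achieves weak recovery at any point above the Kesten--Stigum threshold \cite{abbe}, for suitable $M,m$ and small enough $\eopt$. For $\Cloc$, the list in Cor.~\ref{cor:erm} can consist of all bounded-output message-passing networks up to a large enough size and precision.

\section{Failure Modes and Sharpness}

\begin{theorem}[Limits of the guarantee]\label{thm:fail}
The following lower bounds hold for all $M$ and $m$.
\begin{enumerate}[label=(\alph*),nosep]
\item \textbf{Singular block matrices.} For every singular $\Theta$ and every $\pi$, there are finitely valued features such that $\Call$ contains models with arbitrarily small $\eopt$ and $\CE(\hat u)\ge\CE^\dagger+c$. If the rows of $\Theta$ are affinely dependent, one can also ensure $\Err(\hat h)\ge\Err^\dagger+c$.
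\item \textbf{No message passing.} There are an SBM with positive definite $\Theta$, a family satisfying \emph{(C1)} and \emph{(C2)}, and a model with $\eopt=0$ and $\Err(\hat h)\ge\Err^\dagger+c$.
\item \textbf{No polynomial rate.} There is a nonsingular two-community SBM with features such that, for all small $\delta$, $\Cloc$ contains a model with $\eopt\le\delta$ and $\CE(\hat u)\ge\CE^\dagger+c(\log(1/\delta))^{-5}$.
\end{enumerate}
\end{theorem}

In the dense regime it suffices that the rows of $\Theta$ be distinct \cite{chen}. Part (a) shows that this is not enough at constant degree. Part (b) shows that Thm.~\ref{thm:main} does not follow from the form of the loss alone. Part (c) matches Part II of Thm.~\ref{thm:main} up to the exponent of the logarithm.

\section{Conclusion}

On sparse block models with a nonsingular block matrix, LP pretraining followed by a linear probe can be as accurate as supervised learning with the same resources, and near-optimal LP risk is enough to ensure it. Message passing closes the set of beliefs under Bayesian updating, and on such a set the edge logits span the log-beliefs.

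We leave open an explicit $\omega$ for $K\ge3$, and whether the classification error admits a faster rate than the cross-entropy. It also remains to determine when gradient descent reaches a small $\eopt$.

\begin{thebibliography}{99}\small
\bibitem{abbe} E. Abbe and C. Sandon. Proof of the achievability conjectures for the general stochastic block model. \emph{Comm. Pure Appl. Math.}, 2018.
\bibitem{baranwal} A. Baranwal, K. Fountoulakis, and A. Jagannath. Optimality of message-passing architectures for sparse graphs. \emph{NeurIPS}, 2023.
\bibitem{blasiok} J. B{\l}asiok, P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. \emph{ITCS}, 2024.
\bibitem{bjr} B. Bollob\'as, S. Janson, and O. Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures \& Algorithms}, 2007.
\bibitem{borwein} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
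\bibitem{chen} Y. Chen, Z. Wang, and Y. He. From link prediction to linear community detection: A finite-sample guarantee for graph pretraining. arXiv:2611.15778, 2026.
\bibitem{coja} A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborov\'a. Information-theoretic thresholds from the cavity method. \emph{Adv. Math.}, 2018.
\bibitem{davison} A. Davison, S. C. Morgan, and O. G. Ward. Community detection guarantees using embeddings learned by node2vec. \emph{NeurIPS}, 2024.
\bibitem{decelle} A. Decelle, F. Krzakala, C. Moore, and L. Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E}, 2011.
\bibitem{ding} J. Ding, Y. Hua, L. Slot, and D. Steurer. Low degree conjecture implies sharp computational thresholds in stochastic block model. arXiv:2502.15024, 2025.
\bibitem{haochen} J. Z. HaoChen and T. Ma. A theoretical study of inductive biases in contrastive learning. \emph{ICLR}, 2023.
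\bibitem{hebert} \'U. H\'ebert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{hopkins} S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: Community detection and related problems. \emph{FOCS}, 2017.
\bibitem{kojaku} S. Kojaku, F. Radicchi, Y.-Y. Ahn, and S. Fortunato. Network community detection via neural embeddings. arXiv:2306.13400, 2023.
\bibitem{li} Y. Li, Z. Zhang, Y. Ying, and D.-X. Zhou. Approximation in contrastive representation learning. arXiv:2610.15388, 2026.
\bibitem{maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.
\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{mns} E. Mossel, J. Neeman, and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.}, 2016.
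\bibitem{rudin} W. Rudin. \emph{Real and Complex Analysis}, 3rd edition. McGraw-Hill, 1987.
\bibitem{toshview} C. Tosh, A. Krishnamurthy, and D. Hsu. Contrastive learning, multi-view redundancy, and linear models. \emph{ALT}, 2021.
\bibitem{toshtopic} C. Tosh, A. Krishnamurthy, and D. Hsu. Contrastive estimation reveals topic posterior information to linear models. arXiv:2003.02234, 2020.
\bibitem{ttv} L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.
\end{thebibliography}

\appendix

\section{Proof of Step 0 (Lemma~\ref{lem:cal})}\label{app:0}

\textbf{(a)} Polynomials with rational coefficients are uniformly dense, so we may assume $g\in\cC$. The Euclidean projection onto $\Delta$ is elementary: it sends $y$ to $(y-\lambda\one)_+$, where $\lambda=\max_{A\ne\emptyset}(\sum_{a\in A}y_a-1)/|A|$. For rational $t$, the projection of $p+tg$ is therefore in $\cC$. Projection does not increase the distance to $Y_i\in\Delta$, so $\eta$-optimality gives
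\[
-\eta\le-2t\,\Eb\av{(Y-p)\cdot g}+t^2\,\Eb\av{|g|^2}.
\]
Optimizing over $t$ proves (a).

\textbf{(b)} Fix $g\in\cC$, and let $J$ be an anchor used by neither $p$ nor $g$. By (C1) and (C2), the rule $g'_i=[(Y_J-p_J)\cdot g_J]\,g_i$ is in $\cC$. Averaging over $J$ and applying (a),
\[
\Eb\bigl[\av{(Y-p)\cdot g}^2\bigr]=\Eb\av{(Y-p)\cdot g'}\le\sqrt{2\eta}\,\sup|g|^2 .
\]
By Arzel\`a--Ascoli, $\mathcal A$ has a finite uniform $\varepsilon$-net of rational polynomials. Summing over the net bounds the quantity in (b) by $\sqrt2\,\varepsilon+C_{\mathcal A,\varepsilon}\,\eta^{1/4}$, and $\varepsilon$ is arbitrary. \qed

\section{Proof of Step 1 (Lemma~\ref{lem:score})}\label{app:1}

Let $\theta_{\min}$ and $\theta_{\max}$ be the extreme entries of $\Theta$.

\textbf{(a) The scores $S^p$ are attainable.} Truncate the series
\begin{equation}\label{eq:series}
\kappa(p,q)=\log\theta_{\max}-\sum_{l\ge1}\frac1l\Bigl(1-\frac{p^\top\Theta q}{\theta_{\max}}\Bigr)^l
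\end{equation}
at order $D$. The uniform error is $O(e^{-cD})$. The result has the form $\psi(p)^\top W\psi(q)$, where $W$ is symmetric and $\psi$ lists the $O(D^{K-1})$ monomials of degree at most $D$ in $K-1$ coordinates.

Suppose $p$ uses $k$ anchors. Substituting each of the $K^k$ possible labelings into $\psi(p)$ gives a finite list of models. Selecting the true labeling gives a trained model whose scores are within $O(e^{-cD})$ of $S^p$. Letting $D\to\infty$ shows $R^\dagger\le\Eb R(S^p)$.

\textbf{(b) A risk identity.} For symmetric $S$, put
\begin{equation}\label{eq:T}
T(S)=\frac1{n^2}\sum_{i,j}(Y_i^\top\Theta Y_j-p_i^\top\Theta p_j)s_{ij}
=\frac1{n^2}\sum_{i,j}(Y_i-p_i)\cdot\Theta(Y_j+p_j)\,s_{ij}.
\end{equation}
With $d_{ij}=s_{ij}-\kappa(p_i,p_j)$, direct expansion gives
\begin{equation}\label{eq:identity}
R(S)-R(S^p)=\frac1{n^2}\sum_{i,j}p_i^\top\Theta p_j\,(e^{d_{ij}}-1-d_{ij})-T(S)+T(S^p).
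\end{equation}
For a model and a fixed $j$, the vector $\Theta(Y_j+p_j)s_{ij}$ is a function of $z_i$ from a fixed bounded set of affine maps. For $S^p$, it is a function of $p_i$ from a fixed bounded equicontinuous set. Lemma~\ref{lem:cal}(b), summed over the finite list, gives $\Eb|T(\widehat S)|+\Eb|T(S^p)|=o_\eta(1)$.

The sum in \eqref{eq:identity} is nonnegative, so $\Eb R(S^p)\le\Eb R(\widehat S)+o_\eta(1)$ for every trained model. Hence $\Eb R(S^p)\le R^\dagger+o_\eta(1)$.

Finally, $e^d-1-d\ge d^2/(2+|d|)$, and the right side is convex in $|d|$. By Jensen's inequality, \eqref{eq:identity} and (a), the number $y=\Eb\,n^{-2}\sum|d_{ij}|$ for $\widehat S$ satisfies $y^2/(2+y)\le\eopt/\theta_{\min}+o_\eta(1)$. This gives the score bound. \qed

\section{Proof of Step 2 (Lemma~\ref{lem:adm})}\label{app:2}

Let $p$ be $\eta$-optimal, and let $I,J$ be two anchors that it does not use. Write $\vartheta=\Theta_{c_Ic_J}$ and $p^+=p(G+IJ)$. Let $F$ be bounded, and allow it to depend also on the labels and on the other inputs of $p$. Conditioning on everything except the pair $ij$ gives
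\begin{equation}\label{eq:mecke}
\E\,\frac1n\sum_i\sum_{j\sim i}F(G,G-ij,i,j)=\E\bigl[\vartheta\,F(G+IJ,G,I,J)\bigr]+O(1/n).
\end{equation}
The error accounts for the events $I=J$ and $I\sim J$. We also use that $\av{\deg^N}$ converges in $L^1$ to a moment of a finite mixture of Poisson laws, which is at most $(CN)^N$. All bounds in this appendix are uniform over closed families and ultrafilters.

\textbf{(a) A new edge updates its endpoint by $\star$.} Let $g=p_I^+-p_I\star p_J$. We claim $\Eb|g|^2\le C\sqrt\eta$. Write
\[
\vartheta|g|^2=\vartheta\,(Y_I-p_I\star p_J)\cdot g-\vartheta\,(Y_I-p_I^+)\cdot g .
\]
By \eqref{eq:mecke}, $\Eb[\vartheta(Y_I-p_I^+)\cdot g]=\Eb\av{(Y-p)\cdot g'}$, where
\[
g'_i=\sum_{j\sim i}\bigl[p_i(G)-p_i(G-ij)\star p_j(G-ij)\bigr],\qquad|g'_i|\le\sqrt2\deg i .
\]
Truncate the degree at $D$ and approximate $\star$ by polynomials. The resulting rule is in $\cC$ by (C3). Applying Lemma~\ref{lem:cal}(a) and then removing the approximation and the truncation bounds this term by $C\sqrt\eta$ in absolute value.

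The other term equals $\Lambda(Y_I,Y_J)$ for the bilinear form
\[
\Lambda(y,y')=\bigl[y\circ\Theta y'-(y^\top\Theta y')\,p_I\star p_J\bigr]\cdot g .
\]
Since $\Lambda(p_I,p_J)=0$, it equals $\Lambda(Y_I-p_I,Y_J)+\Lambda(p_I,Y_J-p_J)$. Averaged over $I=i$, the first summand tests $Y_i-p_i$ against a bounded continuous function of $(p_i,p_J,p_i(G+iJ),Y_J)$. Averaged over $J=j$, the second tests $Y_j-p_j$ against a bounded continuous function of $(p_j,p_I,p_I(G+Ij))$. By (C2) and Lemma~\ref{lem:cal}(a), both have $\Eb$ of size at most $C\sqrt\eta$. The claim follows from $\vartheta\ge\theta_{\min}$.

\textbf{(b) A new edge barely changes the belief distribution.} We have
\[
\vartheta\av{|p^+-p|^2}=\vartheta\av{|Y-p^+|^2}-\vartheta\av{|Y-p|^2}+2\av{(Y-p)\cdot\vartheta(p^+-p)}.
\]
By \eqref{eq:mecke}, the first term on the right contributes $\Eb[\av{\deg}\av{|Y-p|^2}]$. Both $\av{\deg}$ and the average of $\vartheta$ over $I,J$ converge in $L^1$ to $\pi^\top\Theta\pi$. The first two terms therefore cancel under $\Eb$. The third is controlled by (C2) and Lemma~\ref{lem:cal}(a). Hence $\Eb\av{|p^+-p|^2}\le C\sqrt\eta$.

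\textbf{(c) Closure.} Let $\phi:\Delta\to[0,1]$ and $\psi:\mathcal P(\Delta)\to[0,1]$ be continuous, and let $\nu_n^+$ be the belief distribution of $p^+$. By (a), (b), uniform continuity, \eqref{eq:mecke} and H\"older's inequality,
\begin{align*}
\theta_{\min}\,\Eb[\psi(\nu_n)\phi(p_I\star p_J)]-o_\eta(1)
&\le\Eb[\vartheta\,\psi(\nu_n^+)\phi(p_I^+)]
=\Eb[\psi(\nu_n)\av{\deg\cdot\phi(p)}]\\
&\le CN\,\Eb\bigl[\psi(\nu_n)\av{\phi(p)}^{1-1/N}\bigr].
\end{align*}
After averaging over $I,J$, the first and last expectations involve continuous functions of $\nu_n$, so the inequality passes to $\Pi$. As $\psi$ is arbitrary, \eqref{eq:dom} holds almost surely for each $\phi$ and $N$. By separability it holds for all of them at once.

If $q,r\in\supp\nu$ and $q\star r\notin\supp\nu$, choose $\phi$ positive at $q\star r$ and zero on $\supp\nu$. Since $\star$ is continuous, this contradicts \eqref{eq:dom}.

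\textbf{(d) Integrability.} Let $\chi_{ia}=\mathbb P(c_i=a\mid G,x,(c_j)_{j\ne i})$. The conditional entropy $\E\log(1/\chi_{ic_i})$ is at most $\log K$. By Bayes' formula, $\E\log(\chi_{ic_i}/\chi_{ia})$ is the sum of $\E\log(\pi_{c_i}/\pi_a)$, of $\E\,\KL(Q_{c_i}\|Q_a)$, and of $n-1$ Bernoulli divergences of size $O(1/n)$. Thus $\E\log(1/\chi_{ia})\le C$.

Unless $i$ is one of the anchors used by $p$, the vector $\chi_i$ is also the law of $c_i$ given the other labels and all inputs of $p$. For $t>0$, Lemma~\ref{lem:cal}(a) therefore gives
\[
\Eb\av{\chi_a/(p_a+t)}=\Eb\av{Y_a/(p_a+t)}\le1+\sqrt\eta/t .
\]
Using $\log y\le y-1$, we get $\Eb\av{\log(1/(p_a+t))}\le C+\sqrt\eta/t$. Pass to $\Pi$ and then let $t\downarrow0$. \qed

\section{Proof of Step 3 (Proposition~\ref{prop:complete})}\label{app:3}

Let $\Sigma=\supp\nu$, and let $\Sigma_+$ be the set of its points with all coordinates positive. Integrability gives $\nu(\Sigma_+)=1$. Define the linear space
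\[
U=\operatorname{span}\bigl(\{\one\}\cup\{\log\Theta r:r\in\Sigma\}\bigr)\subseteq\R^K .
\]
For a finite signed measure $\mu$ on $\Delta$ of total mass zero, let $\Phi_\mu(y)=\int\log(p^\top y)\,d\mu(p)$. This function is real analytic on $(0,\infty)^K$ and is unchanged when $y$ is rescaled.

By Hahn--Banach, it suffices to take $h\in L^\infty(\nu)$ that annihilates the functions in the proposition, and to prove $\int h\log p_a\,d\nu=0$. The measure $h\nu$ has mass zero. The continuous function $q\mapsto\Phi_{h\nu}(\Theta q)$ is orthogonal in $L^2(\nu)$ to every continuous $w$, so it vanishes on $\Sigma$.

\textbf{(a) From integer to real numbers of neighbors.} We claim that, for every $\mu$ of mass zero,
\begin{equation}\label{eq:cont}
\Phi_\mu(\Theta q)=0\ \text{ for all }q\in\Sigma
\quad\Longrightarrow\quad
\Phi_\mu(\Theta(q\circ e^u))=0\ \text{ for all }q\in\Sigma,\ u\in U .
\end{equation}
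Choose $u_l=\log\Theta r_l$ with $r_l\in\Sigma$, $l=1,\dots,k$, that span $U$ together with $\one$. Since $q\star r_l$ is proportional to $q\circ e^{u_l}$, closure under $\star$ gives the conclusion for $u=\sum_lt_lu_l$ with nonnegative integers $t_l$. We extend it to real $t_l$, one coordinate at a time. It suffices to show the following for nonzero $y\ge0$ and $u\in\R^K$: if $F(t)=\Phi_\mu(\Theta(y\circ e^{tu}))$ vanishes on $\mathbb N$, then it vanishes on $\R$.

By scale invariance, assume $\max\{u_a:y_a>0\}=0$. As $\operatorname{Re}t\to\infty$, the sum $\sum_a(\Theta p)_ay_ae^{tu_a}$ converges to $\sum_{a:u_a=0}(\Theta p)_ay_a$, uniformly in $p$ and $\operatorname{Im}t$. This limit lies between two positive constants. So $F$ extends to a bounded holomorphic function on a half-plane $\operatorname{Re}t>t_0$.

Unless such a function is identically zero, its zeros $t_0+\zeta_j$ satisfy the Blaschke condition $\sum_j\operatorname{Re}\zeta_j/(1+|\zeta_j|^2)<\infty$ \cite[Ch.~15]{rudin}. The integers violate this condition. Thus $F$ vanishes for large $t$, and then on $\R$ by real analyticity. This proves \eqref{eq:cont}.

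\textbf{(b) Removing $\Theta$.} For $\gamma\perp U$, the measure $\mu=\sum_a\gamma_a\delta_{e_a}$ has mass zero, and $\Phi_\mu(\Theta q)=\gamma\cdot\log\Theta q$ vanishes on $\Sigma$. Applying \eqref{eq:cont} for every such $\gamma$ shows that
\[
\Psi(u)=\log\Theta(q\circ e^u)
\]
maps $U$ into $U$. From now on fix $q\in\Sigma_+$. The derivative of $\Psi$ at zero is $v\mapsto\Theta(q\circ v)/\Theta q$, which is injective because $\Theta$ is nonsingular. By the inverse function theorem, $\Psi(U)$ contains a neighborhood of $\log\Theta q$ in $U$.

By \eqref{eq:cont} for $h\nu$, the function $u\mapsto\Phi_{h\nu}(e^u)$ vanishes on this neighborhood. Analyticity gives
\begin{equation}\label{eq:torus}
\int h(p)\log(p^\top e^u)\,d\nu(p)=0\qquad\text{for all }u\in U .
\end{equation}

\textbf{(c) The log-beliefs lie in one coset of $U$.} Let $q'\in\Sigma_+$ and $\gamma\perp U$. Define the entire function
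\[
y(t)=\Theta^{-1}\exp\bigl((1-t)\log\Theta q+t\log\Theta q'\bigr),\qquad y(0)=q,\quad y(1)=q'.
\]
For small real $t$ the exponent lies in $\Psi(U)$. Then $y(t)\in q\circ e^U$, so $\gamma\cdot\log y(t)=\gamma\cdot\log q$. The meromorphic function $\sum_a\gamma_ay_a'/y_a$ thus vanishes on an interval, and hence identically.

It follows that $\sum_a\gamma_a\log|y_a(t)|$ has zero gradient away from the zeros of the $y_a$. These zeros form a discrete subset of $\mathbb C$, whose complement is connected and contains $0$ and $1$. Hence $\gamma\cdot\log q'=\gamma\cdot\log q$. We conclude that
\[
v(p):=\log p-\log q\in U\qquad\text{for all }p\in\Sigma_+ .
\]

\textbf{(d) Extracting the coordinates.} Let $\lambda_a\in U^*$ be the functional $u\mapsto u_a$. Suppose $\lambda_a$ is a vertex of the polytope $\operatorname{conv}\{\lambda_1,\dots,\lambda_K\}$, and let $A=\{b:\lambda_b=\lambda_a\}$. Vertices are exposed and $\one\in U$, so some $u\in U$ is zero on $A$ and negative elsewhere. For $p\in\Sigma_+$, as $t\to\infty$,
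\[
\log(p^\top e^{tu})\longrightarrow\log\sum_{b\in A}p_b=v_a(p)+\log\sum_{b\in A}q_b .
\]
The equality holds because $v(p)\in U$ is constant on $A$. The convergence is dominated by $|\log p_a|$. So \eqref{eq:torus} and $\int h\,d\nu=0$ give $\int hv_a\,d\nu=0$.

Every $\lambda_b$ is a convex combination of vertices, so $\int hv_b\,d\nu=0$ for every $b$. Equivalently, $\int h\log p_b\,d\nu=0$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The Function $\omega$}

For $\nu\in\mathcal P(\Delta)$ define
\[
J_M(\nu)=\inf_{\beta,w}\int\KL\Bigl(p\,\Big\|\,\sm\Bigl(\beta+\int\kappa(p,q)w(q)\,d\nu(q)\Bigr)\Bigr)d\nu(p),
\]
over $\beta\in[-M,M]^K$ and continuous $w:\Delta\to[-M,M]^K$. Then $0\le J_M\le\log K$, and $J_M$ is nonincreasing in $M$. As an infimum of continuous functions, it is upper semicontinuous. The map $u\mapsto\KL(p\|\sm u)$ vanishes at $\log p$ and is $2$-Lipschitz in the maximum norm. Hence Prop.~\ref{prop:complete} gives $J_M(\nu)\downarrow0$ for admissible $\nu$.

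Set $\omega(M)=\lim_{\eta\downarrow0}\sup\Eb J_M(\nu_n)$, where the supremum is over ultrafilters, closed families and $\eta$-optimal rules. Suppose $\omega(k)>\varepsilon>0$ for all $k$. Choose $(1/k)$-optimal rules with $\Eb J_k(\nu_n)>\varepsilon$, and let $\Pi$ be a limit law of this sequence. Monotonicity and the portmanteau theorem give $\int J_M\,d\Pi\ge\varepsilon$ for every $M$. This contradicts Lemma~\ref{lem:adm} and dominated convergence. So $\omega(M)\to0$. The portmanteau theorem also gives
\begin{equation}\label{eq:omega}
\omega(M)\le\sup\Bigl\{\int J_M\,d\Pi:\Pi\text{ is a limit law}\Bigr\}.
\end{equation}

\subsection{Part I}

Fix the trained model, $M$ and $m$, and let $p$ be $\eta$-optimal. For parameters $(\beta,w)$ in \eqref{eq:probe}, let $u_i=u(z_i)$ and $v_i=\beta+n^{-1}\sum_jw_j\kappa(p_i,p_j)$. With $\xi_i=n^{-1}\sum_j|\hat s_{ij}-\kappa(p_i,p_j)|$, we have
\[
|\ell(u_i,c_i)-\ell(v_i,c_i)|\le2M\xi_i\qquad\text{for all }(\beta,w).
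\]

\textbf{(a) Estimation.} Condition on everything except the labeled nodes $l_1,\dots,l_m$. The loss $\ell$ is $\sqrt2$-Lipschitz in the Euclidean norm. By symmetrization and the vector-contraction inequality \cite{maurer}, the expected supremum over $(\beta,w)$ of $\av{\ell(v,c)}-m^{-1}\sum_t\ell(v_{l_t},c_{l_t})$ is at most a constant times
\[
\E\sup_{\beta,w}\frac1m\sum_{t,a}\epsilon_{ta}v_{l_ta}
=M\sum_a\E\Bigl[\Bigl|\frac1m\sum_t\epsilon_{ta}\Bigr|+\frac1n\sum_j\Bigl|\frac1m\sum_t\epsilon_{ta}\kappa(p_{l_t},p_j)\Bigr|\Bigr]\le\frac{CM}{\sqrt m},
\]
where the $\epsilon_{ta}$ are independent signs. Replacing $v$ by $u$ adds at most $4M\av\xi$ to this expected supremum. The empirical minimizer therefore satisfies
\begin{equation}\label{eq:erm}
\E_{l_1,\dots,l_m}\av{\ell(\hat u,c)}\le\inf_{\beta,w}\av{\ell(v,c)}+6M\av\xi+CM/\sqrt m .
\end{equation}

\textbf{(b) Cross-entropy.} With $H$ the entropy, every $u\in\R^K$ satisfies
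\begin{equation}\label{eq:ce}
\ell(u,c_i)=H(p_i)+\KL(p_i\|\sm u)-(Y_i-p_i)\cdot u .
\end{equation}
As $(\beta,w)$ and the data vary, the maps $z_i\mapsto u_i$ and $p_i\mapsto v_i$ stay in fixed bounded equicontinuous sets. By Lemma~\ref{lem:cal}(b), the last term of \eqref{eq:ce} contributes $o_\eta(1)$ to each side of \eqref{eq:erm} under $\Eb$. Taking weights of the form $w_j=w(p_j)$ and using Lemma~\ref{lem:score} gives
\begin{equation}\label{eq:kl}
\Eb\av{\KL(p\|\sm\hat u)}\le\Eb J_M(\nu_n)+CM\bigl(\sqrt{\eopt}+m^{-1/2}\bigr)+o_\eta(1)\le\mathcal E+o_\eta(1).
\end{equation}
Hence $\CE(\hat u)\le\Eb\av{H(p)}+\mathcal E+o_\eta(1)$. For any fixed $f\in\cC$, \eqref{eq:ce} and Lemma~\ref{lem:cal}(a) give $\Eb\av{\ell(f,c)}\ge\Eb\av{H(p)}-o_\eta(1)$. Let $\eta\to0$ and take the infimum over $f$.

\textbf{(c) Classification error.} Over the Gumbel variables, $\hat h(z_i)$ has law $r_i=\sm(m\hat u_i)$. Lemma~\ref{lem:cal}(b) applies to these maps, so $\Err(\hat h)=1-\Eb\av{p\cdot r}+o_\eta(1)$. Put $q_i=\sm\hat u_i$. Then $\max_bq_{ib}-q_{ia}\le\max_b\hat u_{ib}-\hat u_{ia}$ for each $a$, and $\max_b\hat u_{ib}-\hat u_i\cdot r_i\le(\log K)/m$. By Pinsker's inequality,
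\[
\max_ap_{ia}-p_i\cdot r_i\le2\|p_i-q_i\|_\infty+\frac{\log K}m\le\sqrt{2\KL(p_i\|q_i)}+\frac{\log K}m .
\]
Lemma~\ref{lem:cal}(a) gives $\Err^\dagger\ge1-\Eb\av{\max_ap_a}-\sqrt\eta$. Combine these bounds with \eqref{eq:kl} and Jensen's inequality, and let $\eta\to0$. \qed

\subsection{Part II}

Let $K=2$, and put $\lambda(p)=\log(p_1/p_2)$ and $g(r)=\log((\Theta r)_1/(\Theta r)_2)$. Then $\lambda(q\star r)=\lambda(q)+g(r)$. Since $\Theta$ is nonsingular, $g$ is a bounded bi-Lipschitz function of $r_1$.

Let $N=\lfloor c_1\sqrt{\log M}\rfloor$ for a small constant $c_1$. We may assume that $N$ is large. By Lemma~\ref{lem:adm}, every limit law gives probability $1-O(N^{-1/4})$ to the measures that satisfy \eqref{eq:dom} and $\int|\lambda|\,d\nu\le N^{1/4}$. By \eqref{eq:omega}, it suffices to prove $J_M(\nu)\le CN^{-c}$ for such $\nu$.

Put $\sigma=N^{-1/4}$. If $\nu(|g|\ge\sigma)\le2\sigma$, then all but $2\sigma$ of the mass lies in an interval of length $C\sigma$. Take a constant prediction within $C\sigma$ of this interval, with both coordinates at least $\sigma$. It gives $J_M(\nu)\le C\sigma\log(1/\sigma)$. Otherwise, after exchanging the two labels if needed, $\nu(g\le-\sigma)\ge\sigma$. We treat this case in three steps.

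\textbf{(a) Duality.} Let $s=c_2\log N$ for a small constant $c_2$, and
\[
f(p)=\log\frac{p_1+e^{-s}p_2}{p_2+e^{-s}p_1}.
\]
Then $|f|\le s$ and $\KL(p\|\sm(f(p),0))\le e^{-s}$. Write $\mathcal Kw=\int\kappa(\cdot,q)w(q)\,d\nu(q)$. By Hahn--Banach, the $L^1(\nu)$-distance from $f$ to $\{\beta+\mathcal Kw:|\beta|\le M,\ \|w\|_\infty\le M\}$ equals
\[
\sup_{\|h\|_\infty\le1}\Bigl[\int hf\,d\nu-M\Bigl|\int h\,d\nu\Bigr|-M\|\mathcal Kh\|_{L^1(\nu)}\Bigr].
\]
The bracket is negative unless both penalties are at most $s$. In that case, centering $h$ changes $\int hf\,d\nu$ by at most $s^2/M$. It therefore suffices to show $\int hf\,d\nu\le C/N$ when $\|h\|_\infty\le2$, $\int h\,d\nu=0$ and $\|\mathcal Kh\|_{L^1(\nu)}\le\zeta:=Cs/M$.

\textbf{(b) Interpolation.} Draw $q^0,r^1,\dots,r^N$ independently from $\nu$, and let $q^t=q^{t-1}\star r^t$. The operator $\phi\mapsto\int\phi(\cdot\star r)\,d\nu(r)$ preserves continuous functions with values in $[0,1]$. Iterating \eqref{eq:dom} and using $(1-1/N)^N\ge1/4$ gives $\E|\mathcal Kh(q^t)|\le(CN)^N\zeta^{1/4}$ for $t\le N$. The event that $|\lambda(q^0)|\le2N^{1/4}$ and all $g(r^t)\le-\sigma$ has probability at least $\sigma^N/2$. Some outcome in this event thus has
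\[
|\mathcal Kh(q^t)|\le e^{CN\log N}\zeta^{1/4}\qquad\text{for all }t\le N .
\]

Since $h$ is centered, $\mathcal Kh(q)=\Omega(e^{\lambda(q)})$, where $\Omega(y)=\int h(p)\log\bigl((\Theta p)_1y+(\Theta p)_2\bigr)d\nu(p)$. This function is holomorphic and bounded by $C$ on a fixed disc $|y|\le4y_0$. The points $y_t=e^{\lambda(q^t)}$ with $N/2\le t\le N$ lie in $(0,y_0]$ and are at least $e^{-CN}$ apart. By Lagrange's formula, the polynomial $P$ interpolating $\Omega$ at these points satisfies $|P|\le e^{CN^2}\zeta^{1/4}\le e^{-N}$ on the disc, if $c_1$ is small. The maximum principle for $(\Omega-P)/\prod_t(y-y_t)$ then gives
\[
|\Omega(y)|\le C(2/3)^{N/2}\qquad\text{for }|y|\le y_0 .
\]

\textbf{(c) Propagation.} Let $F(t)=\int h(p)\log(p_1e^t+p_2)\,d\nu(p)$. It is holomorphic on the strip $|\operatorname{Im}t|\le1$, where $|F(t)|\le C(1+|t|)$. Since $F(g(q))=\mathcal Kh(q)$, part (b) gives $|F|\le Ce^{-cN}$ on a fixed real interval.

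By the two-constants theorem, a holomorphic function bounded by $1$ on a unit disc, and by $\varepsilon\le1$ on a fixed interval around its center, is bounded by $\varepsilon^c$ on the concentric disc of radius $1/2$. Applying this along a chain of $O(s)$ discs gives $|F(\pm s)|\le C(1+s)\exp(-cNe^{-Cs})$. This is at most $C/N$ if $c_2$ is small. Finally, $\int hf\,d\nu=F(s)-F(-s)$. \qed

\section{Proofs of Corollary~\ref{cor:erm} and Proposition~\ref{prop:families}}\label{app:families}

\textbf{Held-out risk and Corollary~\ref{cor:erm}.} The binary cross-entropy of a pair with edge indicator $A_{ij}$ is $\rho e^{s_{ij}}-A_{ij}s_{ij}-A_{ij}\log\rho+O(\rho^2)$. Condition on the labels and on all inputs of the encoders. Independently, each pair outside $G$ is held out with probability $\tau(1+O(1/n))$, and is a held-out edge with probability $\tau\rho\Theta_{c_ic_j}(1+O(1/n))$. The scores are bounded and $G$ has $O_P(n)$ edges, so Chebyshev's inequality gives \eqref{eq:heldout}. The empirical minimizer over a finite list therefore has risk $\min R(S)+o_P(1)$. Choose a list that nearly attains $R^\dagger$ and apply Thm.~\ref{thm:main}. \qed

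\textbf{Dimension.} Use the list in App.~\ref{app:1}(a) with $D=O(\log(1/\delta))$ and $\eta$ small. By Lemma~\ref{lem:score}, it attains $\eopt\le\delta$. Its models share one decoder, which we may take to be rational.

\textbf{Part (a).} We first remove the selection from this list. Delete each edge of $G$ independently with probability $\gamma\asymp n^{-2/3}$ to obtain $G'$. Given the labels, the squared Hellinger distance between the laws of $G$ and $G'$ is $O(n\gamma^2)=o(1)$. Running the list on $G'$ thus leaves $\Eb\min R(S)$ unchanged.

Given the labels and $G'$, each pair outside $G'$ is independently a deleted edge with probability $(1+O(1/n))\gamma\Theta_{c_ic_j}/n$. Since $\gamma n\to\infty$, each model run on $G'$ satisfies
\[
\frac2{\gamma n}\sum_{ij\text{ deleted}}s_{ij}=\frac1{n^2}\sum_{i,j}\Theta_{c_ic_j}s_{ij}+o_P(1).
\]
An encoder can therefore estimate the risks and output the best embedding in the list. This is a single label-free rule, and it runs in polynomial time if the list does.

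Conversely, let $S$ be any bounded symmetric score matrix computed without labels, in polynomial time in the case of $\Cpoly$. For an unused anchor $J$, the rule $i\mapsto s_{iJ}$ is in the family. By \eqref{eq:T} and Lemma~\ref{lem:cal}(a), $\Eb T(S)=o_\eta(1)$. Then \eqref{eq:identity} and Lemma~\ref{lem:score} give $\Eb R(S)\ge R^\dagger$. In $\Call$, the best such matrix is the bounded Bayes predictor $s_{ij}=\log\E[\Theta_{c_ic_j}\mid G,x]$.

Finally, $k$ labeled anchors select a permutation of the output of an unsupervised classifier whose expected error is within $O(k^{-1/2})$ of the best. This proves the claim about $\Err^\dagger$.

\textbf{Part (b).} The labeled bounded-radius neighborhoods of finitely many uniform nodes converge in total variation to those of independent Galton--Watson trees. The root has law $\pi$, and a node of type $a$ has $\mathrm{Poisson}(\Theta_{ab}\pi_b)$ children of type $b$ (see \cite{bjr}).

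Let $p^{(r)}$ be the root posterior given the tree and its features to depth $r$. Every local rule $g$ of radius at most $r$ satisfies $\Eb\av{(Y-p^{(r)})\cdot g}=0$. So $p^{(r)}$ is $\eta_r$-optimal with $\eta_r\to0$. Martingale convergence identifies $\Err^\dagger$ and $\CE^\dagger$; for the latter, use the bounded logits $\log(p^{(r)}+t\one)$ with $t\downarrow0$. By Lemma~\ref{lem:score} and \eqref{eq:series}, the embeddings $\psi(p^{(r)})$ approach $R^\dagger$.

On a tree, $p_i^{(0)}$ is the posterior given $x_i$. With $\mu^{(0)}_{j\to i}=p^{(0)}_j$, belief propagation reads
\[
p_i^{(t+1)}\propto p_i^{(0)}\circ e^{-\Theta\pi}\circ\prod_{j\sim i}\Theta\mu^{(t)}_{j\to i},\qquad
\mu^{(t+1)}_{j\to i}\propto p_j^{(t+1)}/\Theta\mu^{(t)}_{i\to j}.
\]
Each message is a continuous function of the beliefs computed so far at its two endpoints. After taking logarithms, this is a network with sum aggregation whose nodes store their past beliefs. Outside an event of arbitrarily small probability, the degrees in the neighborhood are bounded and all beliefs lie in a compact subset of the interior of $\Delta$. Universal approximation then replaces the maps by perceptrons with rational weights, and we clip the output. \qed

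\section{Proof of Theorem~\ref{thm:fail}}

\subsection{Singular Block Matrices}

Take $v\ne0$ with $\Theta v=0$ and $\|v\|_\infty\le1/2$. If the rows of $\Theta$ are affinely dependent, choose it with $\one^\top v=0$. For $t\in[-1,1]$ put
\[
r_t=(K+t\one^\top v)^{-1},\qquad q_t=r_t(\one+tv)\in\Delta,\qquad\text{so that}\quad\Theta q_t=r_t\Theta\one .
\]
As $\Theta$ is positive, there are $a,b$ with $v_a>0>v_b$. The function $\log(q_{ta}/q_{tb})$ is not affine in $\log r_t$, because its derivative has two poles and that of $\log r_t$ has at most one. Choose a finite set $F\subset[-1,1]$ on which it is already not affine. If $\one^\top v=0$, take $F=\{-1,1\}$.

Let the features take values in $F$ and one extra point, with $Q_k(t)=\varepsilon_0(1+tv_k)e^{(\Theta\pi)_k}/\pi_k$ for $t\in F$ and a small $\varepsilon_0>0$. Let $V_0$ be the set of isolated nodes with feature in $F$. Each $t\in F$ occurs in $V_0$ on a fraction $\varepsilon_0/r_t+o_P(1)$ of all nodes. Uniformly over $i\in V_0$, Bayes' formula gives
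\begin{equation}\label{eq:iso}
\mathbb P\bigl(c_i=\cdot\mid G,x,(c_j)_{j\ne i}\bigr)=q_{x_i}+o_P(1).
\end{equation}

Put $\alpha_i=\log r_{x_i}$ on $V_0$ and $\alpha_i=0$ elsewhere. By \eqref{eq:iso}, $\E[\Theta_{c_ic_j}\mid G,x]=e^{\alpha_i+\alpha_j}\Xi_{ij}$ up to an error of vanishing mean absolute value, where $\Xi_{ij}$ does not change when either index varies within $V_0$. Write $\alpha\oplus\alpha=(\alpha_i+\alpha_j)_{i,j}$. For a single model $S$ and $\widetilde S=S-\alpha\oplus\alpha$,
\[
\Eb R(S)=\Eb\,\frac1{n^2}\sum_{i,j}e^{\alpha_i+\alpha_j}\bigl(e^{\tilde s_{ij}}-\Xi_{ij}\tilde s_{ij}\bigr)+\text{a term independent of }S .
\]
Let $P$ be the matrix that replaces each coordinate in $V_0$ by the $e^\alpha$-weighted mean over $V_0$ and fixes the others. Replacing $\widetilde S$ by $P\widetilde SP^\top$ preserves the linear term. By Jensen's inequality, it does not increase the exponential term. The new score matrix is $PSP^\top+(\alpha-P\alpha)\oplus(\alpha-P\alpha)$, which is a model with embedding $z'=(Pz,\alpha-P\alpha,1)$. By Prop.~\ref{prop:families}(a), its $\eopt$ can be made arbitrarily small.

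On $V_0$, the embedding $z_i'$ is affine in $\log r_{x_i}$, and so are the log-odds of the probe. By the choice of $F$, the sum $\sum_{t\in F}\KL(q_t\|\sm u_t)$ is bounded below by a positive constant over all logits $u_t$ that are affine in $\log r_t$. The probe is itself a rule in $\Call$, with its labeled nodes as further anchors. By \eqref{eq:iso}, changing its output to $\log q_{x_i}$ on $V_0$ lowers its cross-entropy by at least $c$. Hence $\CE(\hat u)\ge\CE^\dagger+c$.

If $\one^\top v=0$, then $z'$ is constant on $V_0$, and $\hat h$ has accuracy $1/K$ there. Predicting $\arg\max q_{x_i}$ does better by a constant. \qed

\subsection{No Message Passing}

Let $K=4$ and let the features be uniform on $\{\pm1\}^2$. Choose four linearly independent positive vectors $q_x\in\Delta$ whose unique largest coordinate is the first if $x_1=x_2$ and the second otherwise. Set $\pi=\frac14\sum_xq_x$ and $Q_a(x)=q_{xa}/(4\pi_a)$, so that $q_x$ is the posterior given the feature $x$.

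Define $\Theta$ by $q_x^\top\Theta q_y=e^{t\,x\cdot y}$. It is positive definite for $t>0$, because $(e^{t\,x\cdot y})_{x,y}$ is the tensor square of a positive definite $2\times2$ matrix. It tends to $\one\one^\top$ as $t\to0$, so its entries are positive for small $t$.

Let $\cC$ consist of the rules that ignore $G$. It satisfies (C1) and (C2), which are all that Lemmas~\ref{lem:cal} and~\ref{lem:score} use. The rule $p_i=q_{x_i}$ is $0$-optimal. The model $z_i=x_i$, $W=tI$, $b=0$ has score matrix $S^p$, so $\eopt=0$. The optimal class is the parity of $x_i$, which no linear classifier computes. Thus $\hat h$ makes a suboptimal decision on at least one of the four feature values. \qed

\subsection{No Polynomial Rate}

Take $\pi=(\frac12,\frac12)$, $\Theta_{11}=\Theta_{22}\ne\Theta_{12}$, and features on $[0,1]$ with densities $2x$ and $2(1-x)$. By App.~\ref{app:families}, the embedding $\psi(p^{(r)})$ of degree $D=O(\log(1/\delta))$ has $\eopt\le\delta$ for large $r$.

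Isolated nodes form a positive fraction of the graph. Their feature is uniform, and their tree posterior is $(x,1-x)$ at every depth. On them, the log-odds of the probe is a polynomial $g(x)$ of degree at most $D$. Apply \eqref{eq:ce} and Lemma~\ref{lem:cal}(b) with $p=p^{(r')}$ and $r'\to\infty$, and keep only the divergence on isolated nodes. The law of large numbers, which is uniform over the bounded coefficients of the probe, gives
\[
\CE(\hat u)-\CE^\dagger\ge c\inf_{\deg g\le D}\int_0^1\KL\bigl((x,1-x)\,\|\,\sm(g(x),0)\bigr)\,dx .
\]

Let $\varepsilon>0$ be the integral for a given $g$. It remains to show $\varepsilon\ge cD^{-5}$. The integrand is at least $c\min(x,1-x)$ wherever $|g(x)-\logit x|\ge1$. So outside a set $B$ of measure at most $\zeta=C\sqrt\varepsilon$, we have $|g(x)-\logit x|<1$ and $\min(x,1-x)\ge\sqrt\varepsilon$. We may assume $\zeta\le D^{-2}/200$, since otherwise we are done.

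The inequalities of Remez and Markov \cite[Ch.~5]{borwein} state that $\sup_{[0,1]}|g|\le e^{CD\sqrt\zeta}\sup_{[0,1]\setminus B}|g|$ and $\sup_{[0,1]}|g'|\le2D^2\sup_{[0,1]}|g|$. Thus $|g'|\le CD^2\log(1/\varepsilon)$. Each of the intervals $[\zeta,3\zeta]$ and $[90\zeta,92\zeta]$ contains a point outside $B$. Between these points $\logit x$ increases by at least $\log30>3$, so $g$ increases by at least $1$. Therefore
\[
1\le CD^2\sqrt\varepsilon\log(1/\varepsilon)\le CD^2\varepsilon^{2/5},
\]
which gives $\varepsilon\ge cD^{-5}$. \qed

\end{document}
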